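# Convergence of the Accelerated Cimmino Algorithm for Inconsistent Linear Inequalities Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask whether one can tell from the data if the accelerated Cimmino algorithm, run in exact arithmetic, converges on an inconsistent system of rational linear inequalities. We construct a fixed system in three unknowns for which convergence from a given rational point is equivalent to the halting problem. In four or more unknowns, convergence from every point is a $\Pi^1_1$-complete property of the system, and the algorithm may converge from all computable points without converging from all points. A constant rational relaxation parameter is allowed, in $(0,2)$ for the first result and in $(0,1]$ for the others. The weights can be taken equal if inequalities may be repeated.

**Subject Classifications.** AMS: 65F10, 90C25, 03D35, 37N40.

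## 1. Introduction

In its projection form, Cimmino's method [8] replaces the current point by a weighted mean of its projections onto the constraints. For linear inequalities it converges from any point to a weighted least squares solution, whether or not the system is consistent [11]. See [9] for general convex sets and [6] for a review of the inconsistent case.

Censor and Elfving [5] accelerated the method by averaging over the violated inequalities only. Iusem and De Pierro [13] studied this algorithm for convex sets. They proved global convergence in the consistent case and local convergence near the least squares solutions in general, and they gave an inconsistent example in which the iterates oscillate.

It is natural to ask for a condition that is necessary as well as sufficient. Can one tell from the data whether the accelerated algorithm will converge? We show that one cannot, even for half-spaces. Given a rational piecewise linear map, defined on cones in an open half-space of $\mathbb R^n$, $n\ge2$, and preserving orientation on each cone, we construct inequalities in the same space on which the algorithm reproduces that map, up to positive factors, near the origin. It follows that convergence from a given point is undecidable in $\mathbb R^3$. With one more variable we control all orbits, and find that global convergence in $\mathbb R^4$ is not even an arithmetical property of the data.

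Earlier negative results in the inconsistent case concern the cycles of sequential methods [1, 10]. A related instability of Polyak's step size is studied in [18]. Undecidability for general piecewise affine maps of the plane is due to Koiran, Cosnard and Garzon [14] for single orbits, and to Blondel et al. [4] for global properties. Our encoding of machines is of the same kind as theirs. Online gradient descent, in which the objective changes from step to step, can simulate polynomial space computations [7].

These simulations do not apply here, because every step follows the gradient of one convex function and has a length prescribed by the violated constraints. The main work is to realize arbitrary maps under this restriction. We borrow two ideas. One is the observation of Kruglikov and Rypdal [15] that a piecewise contraction can act in a complicated way on the directions from which orbits approach a point of discontinuity. The other is the link between fairness and high undecidability, for which see Harel [12].

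## 2. The Algorithm

Fix $n\ge2$ and a rational $\alpha\in(0,2)$. We use Euclidean and operator norms, and write $e_1,\dots,e_n$ for the canonical basis.

A *system* $\Sigma$ is a finite list of half-spaces $C_i=\{x:\langle a_i,x\rangle\le b_i\}$ with weights $w_i>0$, all data being rational. Put $|\Sigma|=\sum w_i$, let $P_i$ be the projection on $C_i$, and let $V(x)=\{i:x\notin C_i\}$. Define

$$f(x)=\tfrac12\sum_i w_i\|x-P_ix\|^2,\qquad g(x)=\nabla f(x)=\sum_i w_i(x-P_ix),$$

$$S(x)=\sum_{i\in V(x)}w_i\frac{a_ia_i^t}{\|a_i\|^2},\qquad s(x)=\operatorname{tr}S(x)=\sum_{i\in V(x)}w_i .$$

Then $f$ is convex, $g$ is $|\Sigma|$-Lipschitz and $\|S(x)\|\le|\Sigma|$. The set $F$ of minimizers of $f$ is nonempty (see [13, Sect. 5]). The algorithm is

$$x^{k+1}=\bar Px^k,\qquad \bar Px=x-\frac{\alpha}{\hat s(x)}\,g(x),\tag{1}$$

where $\hat s(x)=s(x)$ if $V(x)$ has at least two elements, and $\hat s(x)=|\Sigma|$ otherwise. For $\alpha=1$ this is algorithm (8) of [13]. For other $\alpha$ it is the relaxed version (36) of that paper, with constant parameter.

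Our analysis uses only the following property of the positive number $\hat s(x)$:

$(*)$ $\ s(x)\le\hat s(x)\le|\Sigma|$, and $\hat s(x)=s(x)$ if two violated half-spaces have nonparallel normals.

We may therefore clear denominators and replace each weight by repetitions of its half-space. In this sense all the theorems hold with equal weights.

A point is *regular* if it lies on no boundary hyperplane. If $p$ is regular and $S(p)$ is positive definite, then for small $u$

$$\bar P(p+u)=\bar Pp+A(p)u,\qquad A(p)=I-\alpha S(p)/s(p).\tag{2}$$

By a *piecewise linear map* $T$ we mean a partial map of $\mathbb R^n$ of the following kind. Its domain is a finite disjoint union of pieces contained in $\{x_n>0\}$. Each piece is defined by finitely many homogeneous rational linear inequalities, strict or not. On each piece, $T$ is given by a rational matrix with positive determinant. Put

$$E(T)=\{x: T^kx\text{ is defined for every }k\}.$$

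This set is invariant under multiplication by positive numbers.

All constructions below are effective. Each choice is a choice of rational parameters subject to conditions in the first order theory of the reals. By Tarski's theorem, an exhaustive search finds these parameters once we know that they exist.

## 3. Auxiliary Results

We first recall two convergence criteria. The first is standard and the second is essentially the local theorem of [13]. Let

$$U=\{x:\text{ for some } z\in F,\ \|x-z\|<\operatorname{dist}(z,C_i)\text{ for all } i\in V(z)\}.$$

**Proposition 1.** i) *If $g$ is $L$-Lipschitz and $\alpha/\hat s(x^k)\le\gamma<2/L$ for all large $k$, then $(x^k)$ converges.*

ii) *The sequence $(x^k)$ converges if and only if it enters $U$. Its limit then belongs to $F$.*

*Proof.* If $\phi$ is convex with $L$-Lipschitz gradient and $\nabla\phi(z)=0$, the Baillon–Haddad theorem [3] gives $\langle\nabla\phi(x),x-z\rangle\ge\|\nabla\phi(x)\|^2/L$. Hence, for $t>0$,

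$$\|x-t\nabla\phi(x)-z\|^2\le\|x-z\|^2-t(2/L-t)\|\nabla\phi(x)\|^2.\tag{3}$$

i) Take $\phi=f$. The step lengths are at least $\alpha/|\Sigma|$. So the distance to each $z\in F$ is eventually nonincreasing, and $g(x^k)\to0$. A cluster point lies in $F$ and is therefore the limit.

ii) If $x$ and $z$ are as in the definition of $U$, then $V(z)\subset V(x)$. Unless $V(x)$ is empty, in which case $x$ is fixed, apply (3) to the part of $f$ indexed by $V(x)$, with $L=s(x)$. We get

$$\|\bar Px-z\|^2\le\|x-z\|^2-\alpha(2-\alpha)\|g(x)\|^2/|\Sigma|^2.$$

By induction, a sequence that enters $U$ is bounded and has a cluster point $z'\in F$. The same inequality with $z'$ gives convergence. Conversely, convergence implies $g(x^k)\to0$ by (1), and $U$ is a neighborhood of $F$. □

Next we show how to prescribe $S$ and $g$ at a point by adding half-spaces. Put $\kappa=1/(2\sqrt n)$, and let $\Gamma(u)$ be the closed circular cone with axis $-u$ and half-angle $\arcsin\kappa$. Let $y\ne x$ be rational points and $u=x-y$. A *block* for $(y,x)$ is a system such that:

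a) each boundary hyperplane crosses the open segment between $y$ and $x$, and $\langle a_i,u\rangle>\kappa\|a_i\|\|u\|$;

b) the pairs $(a_ia_i^t/\|a_i\|^2,\ x-P_ix)$ span $\mathrm{Sym}_n\times\mathbb R^n$, where $\mathrm{Sym}_n$ is the space of symmetric matrices.

By a), each half-space of a block is violated at $x+tu$ for all $t\ge0$, and contains $y+\Gamma(u)$ in its interior.

**Proposition 2.** *There is a rational $\delta\in(0,1)$, depending only on $n$, with the following property. Let $Y$ be a finite set. Let $B\in\mathrm{Sym}_n$ and $h\in\mathbb R^n$ be rational, and suppose that for some $\beta>0$*

$$\|B-\beta I\|\le\delta\beta,\qquad \|h-\tfrac12\beta u\|\le\delta\beta\|u\|.\tag{4}$$

*Then there is a block for $(y,x)$ whose hyperplanes miss $Y$ and for which $S(x)=B$ and $g(x)=h$.*

*Proof.* A half-space of weight one, with unit normal $a$ and boundary through $x-\tau u$, contributes

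$$\pi(a,\tau)=(aa^t,\ \tau\langle a,u\rangle a)$$

to $(S(x),g(x))$. Here $0<\tau<1$ and $\langle a,u\rangle>\kappa\|u\|$. Let $K$ be the convex cone generated by these pairs.

Choose an orthonormal basis with $\langle a_i,u\rangle=\|u\|/\sqrt n$ for all $i$. For this basis and all nearby orthonormal bases,

$$\sum_i\pi(a_i,\tfrac12)=(I,u/2)\in K.$$

We claim that this point is interior to $K$. Otherwise some nonzero linear functional $(Q,q)$ is nonnegative on $K$ and vanishes there. It then vanishes at $\pi(a,\frac12)$ for all unit vectors $a$ near $a_1$. The affine function

$$\tau\mapsto\langle Qa,a\rangle+\tau\langle a,u\rangle\langle q,a\rangle$$

is nonnegative on $(0,1)$ and zero at $\frac12$, so both its coefficients vanish. This holds on an open subset of the sphere, which forces $Q=0$ and $q=0$, a contradiction.

Hence (4) implies $(B,h)\in\operatorname{int}K$ for small $\delta$. By rotation and scaling, $\delta$ depends only on $n$.

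The rational half-spaces whose boundaries miss $Y$ are dense among those considered. Their pairs generate a convex cone $K'$ with the same closure as $K$, hence with the same interior. Choose generators of $K'$ that span the whole space, and subtract from $(B,h)$ a small positive rational multiple of their sum. The remainder lies in $K'$. By Carathéodory's theorem it is a positive combination of linearly independent generators, and the coefficients are necessarily rational. The two families together form the block. □

The next statement is a rational variant of Ballantine's theorem [2] that a matrix with positive determinant is a product of positive definite matrices.

**Proposition 3.** *Let $\varepsilon>0$. Every rational matrix with positive determinant is a positive multiple of a product of matrices $I-\frac\alpha nH$, where $H$ is rational and symmetric, $\operatorname{tr}H=n$ and $\|H-I\|\le\varepsilon$.*

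*Proof.* Let $\mathcal S$ be the semigroup of positive rational multiples of such products. It contains every rational symmetric $A$ close enough to $I$, as we see by taking

$$H=\frac n\alpha\Big(I-\frac{n-\alpha}{\operatorname{tr}A}A\Big).$$

If $A$ is rational and positive definite, put $A_j=I+\frac jN(A-I)$. For large $N$, the matrices $A_jA_{j-1}^{-1}$, $1\le j\le N$, are symmetric and close to $I$. Their product is $A$, so $A\in\mathcal S$. Consequently

$$XAX^{-1}=(XAX^t)(XX^t)^{-1}\in\mathcal S$$

for every invertible rational $X$.

Let $X=I+te_ie_j^t$ with $i\ne j$ and $t$ rational, and let $A=I+e_ie_i^t$. Then $AXA^{-1}=X^2$, so $X=A(XA^{-1}X^{-1})\in\mathcal S$. Every rational matrix with positive determinant is a product of such matrices $X$ and a positive diagonal matrix. □

We can now make the algorithm travel along a given segment and apply a given matrix to small deviations from it.

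**Proposition 4.** *There is an angle $\theta>0$, depending only on $n$ and $\alpha$, with the following property. Let $\Sigma$ be a system and let $y\ne x$ be rational points, with $x$ regular. Suppose that $g(y)\ne0$ makes an angle at most $\theta$ with $u=x-y$. Let $Y$ be finite and let $W$ be a rational matrix with $\det W>0$.*

*Then there are successive rational points $p_0=y,p_1,\dots,p_N=x$ on the segment, and blocks for the pairs $(p_{k-1},p_k)$ whose hyperplanes miss $Y$, such that after these blocks are added to $\Sigma$:*

i) *for $k\ge1$, $p_k$ is regular, $\bar Pp_k=p_{k-1}$, and the eigenvalues of $A(p_k)$ lie in $(0,1)$;*

ii) *$A(p_1)\cdots A(p_N)$ is a positive multiple of $W$.*

*Proof.* Take an acute $\theta$ with $\tan\theta=\alpha\delta/(2n)$. In this proof $g$ and $S$ refer to the given system, and $\Lambda=|\Sigma|$. Write $g(y)=\gamma_0u+v$ with $v\perp u$. Then $\gamma_0>0$ and $\|v\|\le\gamma_0\|u\|\tan\theta$.

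Factor $W$ by Proposition 3, with $\varepsilon=\min\{\delta/6,(n-\alpha)/(2\alpha)\}$. Call the resulting matrices $H_1,\dots,H_m$, and put $H_k=I$ for $k>m$. We shall choose rationals $0=\sigma_0<\sigma_1<\cdots$ whose increments $\beta_k=\sigma_k-\sigma_{k-1}$ satisfy

$$\beta_k\ge4\Lambda/\delta\ \text{ for all }k,\qquad \beta_k\ge\sigma_{k-1}\ \text{ for }k\le m+1.\tag{5}$$

They determine $\ell_k$, $\gamma_k$ and $p_k$ through

$$\gamma_k=\gamma_{k-1}+\frac{\sigma_k+\sigma_{k-1}}2\,\ell_k=\frac{n\sigma_k}{\alpha}\,\ell_k,\qquad p_k=p_{k-1}+\ell_ku.\tag{6}$$

Since $\alpha<n$, the number $1/\ell_k$ is positive. Given the previous choices, it is an increasing affine function of $\sigma_k$ with rational coefficients.

Only finitely many points of the segment are not regular, because $x$ is regular. Choose $\sigma_1,\dots,\sigma_{m+1}$ so that $\ell_1+\dots+\ell_{m+1}<1$ and $p_1,\dots,p_{m+1}$ are regular. For $k>m+1$, try $\beta_k=4\Lambda/\delta$. If this gives $\ell_1+\dots+\ell_k\ge1$, increase $\sigma_k$ until equality holds and put $N=k$. Otherwise choose $\beta_k\in[4\Lambda/\delta,8\Lambda/\delta]$ with $p_k$ regular, and continue. The process stops, since $\sigma_k=O(k)$ and $\ell_k\ge\alpha\gamma_0/(n\sigma_k)$.

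We want the enlarged system to have the values $\sigma_kH_k$ and $\gamma_ku$ at $p_k$. Put $\tilde S_0=0$, $\tilde g_0=0$, and for $k\ge1$

$$\tilde S_k=\sigma_kH_k-S(p_k),\qquad \tilde g_k=\gamma_ku-g(p_k),$$

$$B_k=\tilde S_k-\tilde S_{k-1},\qquad h_k=\tilde g_k-\tilde g_{k-1}-\ell_k\tilde S_{k-1}u.$$

By (5),

$$\|B_k-\beta_kI\|\le3\varepsilon\beta_k+2\Lambda\le\delta\beta_k.$$

For $k\ge2$, (6) gives

$$h_k-\tfrac12\beta_k\ell_ku=-\ell_k\sigma_{k-1}(H_{k-1}-I)u-\big(g(p_k)-g(p_{k-1})\big)+\ell_kS(p_{k-1})u,$$

whose norm is at most $(\varepsilon\beta_k+2\Lambda)\ell_k\|u\|\le\delta\beta_k\ell_k\|u\|$. For $k=1$,

$$h_1-\tfrac12\beta_1\ell_1u=-v-\big(g(p_1)-g(y)\big).$$

Since $\gamma_0<n\beta_1\ell_1/\alpha$, its norm is at most $(\delta\beta_1/2+\Lambda)\ell_1\|u\|\le\delta\beta_1\ell_1\|u\|$.

Proposition 2 now gives a block for $(p_{k-1},p_k)$ with values $(B_k,h_k)$. It is violated at $p_j$ for $j\ge k$, and strictly satisfied at $p_j$ for $j<k$. By induction, the blocks together contribute $(\tilde S_k,\tilde g_k)$ at $p_k$, as required. The violated weight at $p_k$ is then $n\sigma_k$. Thus $\bar Pp_k=p_{k-1}$ by (6), and $A(p_k)=I-\frac\alpha nH_k$. Both assertions follow from the choice of $\varepsilon$ and of the $H_k$. □

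## 4. Convergence Results

In this section we join segments into a track that leads back to the origin. A point near the origin jumps onto the track at a place determined by the inequalities it violates. That place determines the matrix applied to it on the way back.

Let $T$ be a piecewise linear map. The *test forms* are the linear forms defining its pieces, together with the $n$ coordinates. A *cell* is a maximal set on which each test form has constant sign ($-$, $0$ or $+$). An *upper cell* is a cell other than $\{0\}$ contained in $\{x_n\ge0\}$.

If an upper cell $J$ lies in a piece of $T$, let $T_J$ be the matrix of that piece. Otherwise $J$ misses the domain of $T$. In that case let $T_J$ be a signed permutation matrix of determinant one that maps $J$ into $\{x_n<0\}$. Such a matrix exists because some coordinate has constant nonzero sign on $J$.

**Lemma 1.** *One can construct a system $\Sigma$, a compact set $D$, and pairwise disjoint closed balls $\mathcal B_0,\dots,\mathcal B_N$ of a common radius $r$, with rational centers $p_0=0,p_1,\dots,p_N$, such that:*

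i) *For $k\ge1$, all points of $\mathcal B_k$ are regular, and on this ball $\bar P(p_k+u)=p_{k-1}+A_ku$, where $\|A_k\|<1$.*

ii) *For each upper cell $J$ we have $\bar Px=p_{k(J)}+A_Jx$ on $J\cap\mathcal B_0$, where $k(J)\ge1$ and $\|A_J\|<1$. The product $A_1\cdots A_{k(J)}A_J$ is a positive multiple of $T_J$.*

iii) *$\bar P$ maps $\{x\in\mathcal B_0:x_n<0\}$ into $D$, and (1) converges from every point of $D$. The balls miss $D\cup\{\bar P0\}$.*

iv) *$\Sigma$ consists of an inconsistent system $\Sigma_0$ and one block for each pair $(p_{k-1},p_k)$. The $k$-th block is satisfied on $\mathcal B_0,\dots,\mathcal B_{k-1}$. At each point of the balls, two violated half-spaces have nonparallel normals.*

*Proof. Step 1: the set $D$.* For the moment put $c=e_n$. Take the $2n-2$ half-spaces

$$\langle e_n\pm e_i,\ x+c\rangle\le0\qquad(i<n)$$

with weight one. On the open convex set $\Omega\ni0$ where all of them are violated, they contribute $S_0=\operatorname{diag}(1,\dots,1,n-1)$ to $S$ and $S_0(x+c)$ to $g$. Put

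$$e=S_0c,\qquad L^*=\frac{\alpha}{2n-2}.$$

The point $-L^*e=-\frac\alpha2e_n$ lies in $\Omega$.

Add the half-space $x_n\ge0$ with weight $w$. The system is now inconsistent. On $\Omega\cap\{x_n<0\}$ its operator is the affine map

$$Qx=x-\alpha\,\frac{S_0(x+c)+wx_ne_n}{2n-2+w}.$$

This map fixes $-\zeta e_n$, where $\zeta=(n-1)/(n-1+w)$. Its linear part $M$ is diagonal, with $\|M\|<1$. Take $\|M\|<\tau<1$, a small $\tau'>0$, and

$$D=\{x:\ |x_n+\zeta|\le\tau\zeta,\ \ |x_i|\le\tau'\zeta\ \ (i<n)\}.$$

Then $D\subset\operatorname{int}\Gamma(e)$ and

$$Q(D\cup\{0\})\subset\operatorname{int}D.\tag{7}$$

For large $w$, the box $D$ lies in any prescribed neighborhood of $0$.

*Step 2: the track.* Choose nonzero rational vectors $d_1=e,d_2,\dots,d_q=-e$ such that consecutive ones make angles less than $\min\{\theta,\arcsin\kappa\}$. For a small rational $L\in(0,L^*)$ put

$$v_0=0,\qquad v_j=L^{q+1-j}d_j,\qquad u_j=v_j-v_{j-1}\qquad(1\le j\le q).$$

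Put also $u_0=e$ and $u_{q+1}=-e$. As $L\to0$, the direction of $v_j-v_i$ tends to that of $d_j$ for each $i<j$. So, taking first $L$ small and then $w$ large, we obtain for $0\le j\le q$

$$\angle(u_j,u_{j+1})<\theta,\qquad D\cup\{v_i:i<j\}\subset\operatorname{int}\big(v_j+\Gamma(u_{j+1})\big).\tag{8}$$

We may also assume that $D$ and all the $v_j$ lie in $\Omega$.

With $D$, $w$ and $L$ fixed, conditions (7), (8) and the inclusions in $\Omega$ are open. We perturb $c,v_1,\dots,v_{q-1}$ rationally, keeping $e=S_0c$ and $v_q=-Le$, so that no test form vanishes at any of $v_1,\dots,v_q$. The system stays inconsistent because $c_n>0$.

*Step 3: the tests.* For each test form $\varphi$, add both half-spaces $\varphi\le0$ and $\varphi\ge0$. Give these new half-spaces the distinct weights $\omega,2\omega,4\omega,\dots$, and call the resulting system $\Sigma_0$.

On a cell $J$, the new half-spaces contribute a constant matrix $S_J$ to $S$, and $S_Jx$ to $g$. The numbers $\omega_J=\operatorname{tr}S_J$ are distinct for distinct cells, and $\omega_J=0$ only for $J=\{0\}$. For $x\in J\cap\Omega$ with $x_n\ge0$,

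$$\bar Px=-L_Je+A_Jx,\qquad L_J=\frac{\alpha}{2n-2+\omega_J},\qquad A_J=I-L_J(S_0+S_J).\tag{9}$$

In particular $\bar P0=-L^*e$.

Take $\omega$ small. Then, for upper cells, $L<L_J<L^*$ and the eigenvalues of $A_J$ lie in $(0,1)$. By (7), $\bar P$ maps into $D$ both $D$ itself and all sufficiently small $x$ with $x_n<0$. Finally,

$$\frac{\alpha}{2n-2+w}<\frac2{|\Sigma_0|},$$

so Proposition 1.i) gives convergence from every point of $D$.

*Step 4: the blocks.* Number the upper cells $J_1,\dots,J_t$ by increasing $L_J$, and prolong the track by the points $v_{q+i}=-L_{J_i}e$. All points of $Y=\{v_1,\dots,v_{q+t}\}$ are regular for $\Sigma_0$.

Apply Proposition 4 successively to the pairs $(v_j,v_{j+1})$, $0\le j<q+t$, with this set $Y$. Its points remain regular at each stage. The angle hypothesis holds by (8) for $j\le q$, and trivially afterwards. Indeed $g(0)=e$, and the preceding application makes $g(v_j)$ a positive multiple of $v_j-v_{j-1}$.

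The half-spaces added for $(v_j,v_{j+1})$ contain $v_j+\Gamma(v_{j+1}-v_j)$ in their interiors. This cone contains $D$ and the track from $v_0$ to $v_j$. For $j\le q$ this follows from (8) and convexity, and for $j>q$ the cones are nested. Hence the new half-spaces do not change $\bar P$ near $D$, near $0$, or near any point already treated.

Number all the subdivision points along the track as $p_0,\dots,p_N$. Put $A_k=A(p_k)$, and define $k(J_i)$ by $p_{k(J_i)}=v_{q+i}$. On the first $q$ segments use $W=I$. On the segment ending at $v_{q+i}$ use

$$W=(A_1\cdots A_k)^{-1}\,T_{J_i}\,A_{J_i}^{-1},$$

where $p_k=v_{q+i-1}$. This matrix is rational and has positive determinant, and it gives the product required in ii).

No $p_k$ lies in $D$, since $D$ is invariant and the orbit of $p_k$ reaches $0\notin D$. The point $-L^*e$ lies outside $v_{q+t}+\Gamma(-e)$, so it is not on the track. All the assertions now hold for small $r$. □

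**Theorem 1.** *Let $n\ge2$ and $0<\alpha<2$. From a piecewise linear map $T$ of $\mathbb R^n$ one can construct a system in $\mathbb R^n$ and a rational $r>0$ such that, for $0<\|x^0\|\le r$, the sequence (1) converges if and only if $x^0\notin E(T)$.*

*Proof.* Take the system of Lemma 1. If $x\in\mathcal B_0$ lies in an upper cell $J$, its orbit passes through $\mathcal B_{k(J)},\dots,\mathcal B_1$ and returns to $\mathcal B_0$ at a positive multiple of $T_Jx\ne0$.

If $x^0\in E(T)$, this is repeated forever. The sequence visits the disjoint closed balls $\mathcal B_0$ and $\mathcal B_1$ infinitely often, so it does not converge.

Otherwise the sequence reaches a nonzero point of $\mathcal B_0$ outside the domain of $T$. Either this point or the next return to $\mathcal B_0$ has negative last coordinate. The sequence then enters $D$ and converges. □

Theorem 1 says nothing about distant starting points. To control them we add a variable that detects any departure from the balls. Write $t_+=\max\{t,0\}$.

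**Lemma 2.** *One can construct a nonnegative function*

$$\psi(x)=\sum_lc_l\big(\langle\xi_l,x\rangle-\beta_l\big)_+,\qquad c_l\ne0,\quad\beta_l>0,$$

*with rational data, that vanishes near each $p_k$ and is positive outside $\bigcup\mathcal B_k$. No $p_k$ lies on a hyperplane $\langle\xi_l,x\rangle=\beta_l$.*

*Proof.* Let $\mathcal G$ be the finite set of points each of whose coordinates equals the corresponding coordinate of some $p_k$. Choose a rational $\xi$ such that $\langle\xi,\cdot\rangle$ is injective on $\mathcal G$, and put

$$\psi(x)=\sum_{a\in\{e_1,\dots,e_n,\xi\}}\Big(\min_k|\langle a,x-p_k\rangle|-\varepsilon\Big)_+ .$$

If $\psi(x)=0$, there are $p\in\mathcal G$ and $k$ with

$$\|x-p\|\le\varepsilon\sqrt n,\qquad|\langle\xi,p-p_k\rangle|\le\varepsilon(1+\sqrt n\|\xi\|).$$

For small rational $\varepsilon>0$, this forces $p=p_k$ and $x\in\mathcal B_k$.

Each summand is a continuous piecewise affine function of $t=\langle a,x\rangle$. It vanishes near every $\langle a,p_k\rangle$, and in particular near $0$. It is therefore a linear combination of functions $(\pm t-\beta)_+$ with $\beta>0$, one for each breakpoint. □

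**Theorem 2.** *Let $n\ge2$ and $0<\alpha\le1$. From a piecewise linear map $T$ of $\mathbb R^n$ one can construct a system in $\mathbb R^{n+1}$ for which (1) converges from every starting point if and only if $E(T)=\emptyset$.*

*Proof.* Let $g$, $S$, $s$ and $\bar P$ refer to the system $\Sigma$ of Lemma 1. Write points of $\mathbb R^{n+1}$ as $(x,y)$, and regard the half-spaces of $\Sigma$ as independent of $y$. For a small rational $\eta>0$ add the *sensors*

$$\langle\xi_l,x\rangle-\operatorname{sgn}(c_l)\,y\le\beta_l,\qquad\text{with weights }\ \eta|c_l|(1+\|\xi_l\|^2).$$

At $(x,0)$ they contribute $-\eta\psi(x)$ to the last component of the gradient. None of them is violated near the origin.

We first compensate for their effect on the track. At $(p_k,0)$, $k\ge1$, they add a vector $\eta d_k$ to the first $n$ components of the gradient. They add $\eta\Delta_k$ to the upper left $n\times n$ part of the matrix $S$, and $\eta\tau_k$ to its last diagonal entry. Here $d_k$, $\Delta_k$ and $\tau_k$ are rational and independent of $\eta$. Put

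$$s_k=s(p_k),\qquad s_k'=s_k-\frac{\alpha\eta\tau_k}{n-\alpha}.$$

Change the weights of the blocks so that the half-spaces of $\Sigma$ give at $p_k$ the values

$$S(p_k)-\eta\Delta_k-\frac{\eta\tau_k}{n-\alpha}I\qquad\text{and}\qquad\frac{s_k'}{s_k}\,g(p_k)-\eta d_k .$$

This can be done successively for $k=1,\dots,N$, by property b) of blocks and Lemma 1.iv). The changes can be taken to be fixed rational multiples of $\eta$, so the weights stay positive for small $\eta$.

The total violated weight at $(p_k,0)$ is now $s_k'$. The upper left part $S_k'$ of the new matrix satisfies

$$s_k'I-\alpha S_k'=s_kI-\alpha S(p_k).$$

Finally, add the half-spaces $y\le0$ and $y\ge0$. Give each a weight $w^*$ larger than the total weight $\Lambda$ of all the other half-spaces.

For $x$ in the balls, let $Rx$ be the first $n$ coordinates of the successor of $(x,0)$. There is $r'\in(0,r]$, independent of $\eta$, such that $\psi(p_k+u)=0$ for $\|u\|\le r'$ and all $k$, and

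$$R(p_k+u)=p_{k-1}+\frac{s_k}{s_k'}A_ku\quad(k\ge1),\qquad Ru=\bar Pu\qquad(\|u\|\le r').\tag{10}$$

On the balls the violated weight is bounded below, and the weights involved have changed by $O(\eta)$. Hence, for a constant $C$ and all small $\eta$,

$$\|Rx-\bar Px\|\le C\eta\qquad\Big(x\in\bigcup\mathcal B_k\Big).\tag{11}$$

Let $\rho<1$ be the largest norm of the matrices $A_k$ and $A_J$. We take $\eta$ so small that:

- $\rho s_k/s_k'<1$ for all $k\ge1$, and $C\eta<(1-\rho)r'$;
- $C\eta$ is less than the distance from $\bigcup\mathcal B_k$ to $D\cup\{\bar P0\}$;
- the total weight $\Lambda'$ of the sensors is less than the least weight $w_0$ in $\Sigma_0$.

Suppose that $E(T)\ne\emptyset$, and take $x\in E(T)$ with $\|x\|\le r'$. By (10), the orbit of $(x,0)$ stays in the hyperplane $y=0$, within distance $r'$ of the points $(p_k,0)$. It runs around the track forever and does not converge.

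Conversely, let $(x^k,y^k)$ be an orbit that does not converge. We use three facts.

First, an orbit with $y^k\ne0$ for all large $k$ converges. Indeed, the last two half-spaces together add $w^*y^2/2$ to $f$, so the gradient is $(w^*+\Lambda)$-Lipschitz. The step lengths are eventually at most $1/w^*<2/(w^*+\Lambda)$, and Proposition 1.i) applies.

Second, $y^k>0$ implies $y^{k+1}>0$. The gradient of the sensors is $\Lambda'$-Lipschitz, so for $y>0$ the last component of the full gradient is at most

$$(w^*+\Lambda')y-\eta\psi(x)<(w^*+w_0)y.$$

The denominator in (1) is at least $w^*+w_0$, because $\Sigma_0$ is inconsistent. Since $\alpha\le1$, the claim follows.

Third, if $y^k=0$, then $y^{k+1}$ is a positive multiple of $\psi(x^k)\ge0$.

By the first two facts, $y^k\le0$ for all $k$, with equality for some $k$. By the third, from then on $y^k=0$ and $\psi(x^k)=0$. Thus $x^k\in\bigcup\mathcal B_j$ and $x^{k+1}=Rx^k$.

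By (11) and the choice of $\eta$, we have $\bar Px^k\notin D\cup\{\bar P0\}$. So whenever $x^k$ lies in $\mathcal B_0$, it lies in an upper cell. Put $\epsilon_k=\min_j\|x^k-p_j\|$. Lemma 1.i), ii) and (11) give

$$\epsilon_{k+1}\le\rho\epsilon_k+C\eta,$$

and hence $\epsilon_k<r'$ for large $k$.

From then on (10) applies. The sequence returns to $\mathcal B_0$ infinitely often, and a visit at $x\in J$ is followed by a visit at a positive multiple of $T_Jx$. Each of these points is in the domain of $T$, since otherwise the next one would have negative last coordinate. Therefore $E(T)\ne\emptyset$. □

## 5. Applications

Let $\Phi$ be a partial map of $\mathbb R^{n-1}$ with finitely many pieces, each defined by rational linear inequalities, strict or not. Suppose that on each piece $\Phi$ is a rational affine map with positive determinant. Then $T(tv,t)=(t\Phi v,t)$, $t>0$, is a piecewise linear map, and $E(T)$ is the cone over the set of points where all iterates of $\Phi$ are defined.

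For example, take $\Phi v=3v$ on $[0,\frac13]$ and $\Phi v=3v-2$ on $[\frac23,1]$. Theorem 1 gives:

**Corollary 1.** *There is a finite system of half-planes for which, in a punctured neighborhood of the origin, the sequence (1) fails to converge exactly from the cone over the ternary Cantor set.*

We now turn to decision problems. A *machine* has counters with values in $\mathbb N$ and finitely many numbered instructions. An instruction does one of the following:

- increments a counter and jumps;
- branches according to whether a counter is zero, decrementing it if it is not;
- stops;
- tosses a coin, that is, branches freely to "heads" or "tails".

In a two-counter machine, a toss is allowed only when the second counter is zero; otherwise the machine stops. A run is *fair* unless it has infinitely many tosses and only finitely many heads.

**Proposition 5.** *From a two-counter machine one can construct a map $\Phi$ of $\mathbb R^2$, as above, that has an infinite orbit if and only if the machine has an infinite fair run from some configuration. If there are no tosses, the machine stops from instruction $j$ with counters $c_1,c_2$ if and only if the orbit of $(j+3^{-c_1}/2,\ 3^{-c_2}/2)$ leaves the domain of $\Phi$.*

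Here an orbit is called infinite when all its iterates are defined.

*Proof.* For $\xi\in(0,1)$, define $c(\xi)\in\mathbb N$ by $3^{c(\xi)}\xi\in[\frac13,1)$. The point $(j+\xi_1,\xi_2)$ represents instruction $j$ with counters $c(\xi_1)$ and $c(\xi_2)$.

A counter is zero when $\xi\ge\frac13$. Incrementing and decrementing are $\xi\mapsto\xi/3$ and $\xi\mapsto3\xi$, and a jump is a translation. For a toss, use $\xi_2\mapsto3\xi_2-1$ on $[\frac49,\frac23)$ for heads, and $\xi_2\mapsto3\xi_2-2$ on $[\frac79,1)$ for tails. Both leave the second counter at zero. At stopping instructions, and in all remaining cases, $\Phi$ is undefined. All linear parts are positive diagonal matrices.

Every orbit represents a run. The number $\tau=3^{c(\xi_2)}\xi_2$ changes only at tosses, and tails triples $1-\tau\in(0,\frac23]$. So the run is fair.

Conversely, take an infinite fair run. Write its tosses as digits $d_i$, with $1$ for heads and $2$ for tails, and pad with ones if there are finitely many. Since infinitely many digits are $1$, the number $\tau=\sum d_i3^{-i}$ and all its shifts lie in $[\frac12,1)$. The choice $\xi_1=3^{-c_1}/2$, $\xi_2=3^{-c_2}\tau$ reproduces the run. □

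**Theorem 3.** *Let $n\ge3$ and $0<\alpha<2$. There is a system in $\mathbb R^n$ for which the set of rational points from which (1) converges is a complete recursively enumerable set. In particular, this set is undecidable.*

*Proof.* Membership of a rational point in $U$ is decidable by Tarski's theorem. So the set is recursively enumerable by Proposition 1.ii).

By Minsky's theorem [17, Chap. 14], there is a two-counter machine without tosses whose halting configurations form a complete recursively enumerable set. Apply Proposition 5 and Theorem 1 to it. A configuration halts if and only if (1) converges from

$$t\,(j+3^{-c_1}/2,\ 3^{-c_2}/2,\ 1),$$

where the rational $t>0$ is chosen to make the norm less than $r$. For $n>3$, add variables that occur in no inequality. □

Recall that a set of integers is $\Pi^1_1$ if it can be defined by one universal quantifier over sequences of integers, followed by an arithmetical condition. A $\Pi^1_1$-complete set is not arithmetical [19, Chap. 16].

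**Theorem 4.** *Let $n\ge4$ and $0<\alpha\le1$. The set of systems in $\mathbb R^n$ for which (1) converges from every starting point is $\Pi^1_1$-complete.*

*Proof.* Any finite part of an orbit is determined by the signs of finitely many rational affine functions of $x^0$. So the Cauchy condition is arithmetical in $x^0$, and the set is $\Pi^1_1$.

Let $\mathcal A\subset\mathbb N$ be any $\Pi^1_1$ set. By Kleene's normal form [19, Chap. 16], there is a primitive recursive predicate $\mathcal R$ with the following property: $m\in\mathcal A$ if and only if every infinite sequence of natural numbers has an initial segment whose code $u$ satisfies $\mathcal R(m,u)$.

Write $u\prec_mu'$ if $u'$ codes a one-term extension of the sequence coded by $u$, and no initial segment of this extension satisfies $\mathcal R(m,\cdot)$. This relation is primitive recursive. It has an infinite chain $u_0\prec_mu_1\prec_m\cdots$ if and only if $m\notin\mathcal A$.

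Consider the program that repeats the following operations on counters $X$ and $Y$:

1. Set $Y=0$.
2. Toss until heads appears, incrementing $Y$ after each tails.
3. Stop unless $X\prec_mY$.
4. Set $X=Y$.

Primitive recursive functions are computed by programs with bounded loops only [16]. Implement operations 1, 3 and 4 in this way, clearing the work counters first and giving each loop a private counter that is decremented at every pass. By induction on the nesting of the loops, these operations finish from any of their instructions and any counter values.

An infinite fair run from any configuration therefore passes through operation 1 infinitely often, and yields an infinite chain. Conversely, an infinite chain yields an infinite fair run.

We reduce to two counters by Minsky's method [17, Chap. 14]. The old counters become the exponents of distinct primes in the first new counter. A toss remains a toss. Each counter instruction becomes a routine of finitely many successive loops, each of which empties one of the two counters. Before each simulated instruction we insert a test that stops the machine unless the first counter is positive and the second is zero.

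From any configuration, the new machine stops or reaches such a test. After passing it, the machine simulates the old one from some configuration. Thus it has an infinite fair run if and only if $m\notin\mathcal A$.

Proposition 5 and Theorem 2 now give, effectively in $m$, a system in $\mathbb R^4$ on which (1) converges globally if and only if $m\in\mathcal A$. For $n>4$, add unused variables. □

**Corollary 2.** *Let $0<\alpha\le1$. There is a system in $\mathbb R^4$ for which (1) converges from every point with computable coordinates, in particular from every rational point, but not from every point.*

*Proof.* The systems for which (1) converges from all computable points form an arithmetical set. It contains the set of Theorem 4, which is not arithmetical, so the inclusion is strict. □

## 6. Final Remarks

The phenomenon is due entirely to the acceleration. On every system constructed here, least squares solutions exist, and the plain method, with $\hat s=|\Sigma|$, converges to one from every point.

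At the end of [13] it is proposed to count distinct projections instead of violated constraints when deciding whether to accelerate. That rule also satisfies $(*)$, so all our results hold for it. By Theorem 4, for $0<\alpha\le1$ and $n\ge4$, global convergence under either rule is not equivalent to any arithmetical condition on the data. Examples of such conditions are the absence of cycles and the existence of a semialgebraic Lyapunov function.

On the line, with $\alpha=1$, convergence from a rational point is decidable. An accelerated step lands on one of finitely many weighted means of endpoints. So an orbit either becomes periodic, or eventually takes only plain steps and enters $U$. We do not determine whether the dimensions in Theorems 3 and 4 can be lowered, nor whether Theorem 4 extends to $1<\alpha<2$. Since Theorems 1 and 2 hold for $n=2$, corresponding undecidability results for maps $\Phi$ of the line would transfer to dimensions two and three.

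Finally, the results concern exact arithmetic and specially built inconsistent systems, with very unequal weights or very many repeated inequalities. The starting point in Theorem 3 need not be exact, since all points near those used in its proof represent the same configuration. We make no such claim for perturbations of the inequalities or for rounding errors.
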